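# Cache Leasing with Locally Private d-File Surveys: The Optimal Number of Users at Fixed Regret

Claude

*Autonomous unpublished manuscript*

***Abstract*—A content provider in an information-centric network first leases cache capacity and then fills it. Zhang et al. base both decisions on dBitFlip, a local differential privacy (LDP) mechanism that asks each user about $d$ of the $F$ files. We determine how far this design can be improved. We consider unit-size files, at most $C\le F/2$ units of capacity on offer, and all sequentially interactive $\epsilon$-LDP protocols that ask each user about at most $d$ adaptively chosen files. For $\epsilon\le1$ and fixed small regret, the leasing decision takes $\Theta(CF/(d\epsilon^2))$ users if $d\le F/C$, and $\Theta(C^2/(\epsilon^2\log^3(2+dC/F)))$ users if $d\ge F/C$. Choosing the files to cache takes $\Omega(C^2F/(d\epsilon^2))$ users. In this regime dBitFlip is optimal for placement up to a factor $O(\log F)$, but it loses a factor $\Omega(\min\{C,F/d\}/\log^3(2+C))$ for leasing, however its reports are decoded. We also give matching leasing bounds at fixed regret for every $\epsilon>0$.**

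***Index Terms*—Caching, local differential privacy, sample complexity, moment matching**

## I. Introduction

In an information-centric network, a content provider (CP) rents storage from access points (APs). The value of that storage depends on content popularity, which must be learned from private preferences. In [1], the authors collect preferences with dBitFlip [2] and solve a two-stage program that first leases APs and then places content. Their guarantees rest on an error bound for the whole histogram. For $\epsilon\le1$ and fixed regret, that bound supports both decisions with $O(C^2F\log F/(d\epsilon^2))$ users.

However, the first stage does not depend on which files are popular. It depends only on the hit ratio attainable at each capacity. We therefore ask how many users this stage needs when, as in dBitFlip, each user answers about only $d$ files. Our contributions, for unit-size files and $F\ge2C$, are as follows.

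- We determine the optimal number of users for leasing at any fixed regret $\alpha\le1/200$, up to constant factors, for all $F,C,d,\epsilon$ and all sequentially interactive protocols. The parameters $F$ and $d$ enter only through $\kappa=dC/F$. When $\alpha$ exceeds a constant multiple of $1/\log(2+\kappa)$, we also determine the dependence on $\alpha$.
- We attain these bounds with a panel of files shared by many users and with random walks that abandon unpopular files early. The main lower bound is a moment-matching argument that charges each file only for its expected number of probes, so it withstands adaptive probing.
- We show that, at fixed regret, placement needs $\Omega(\min\{C,F/d\})$ times as many users as leasing. Drawing each user's files independently, as dBitFlip does, forfeits this factor up to logarithms.

Section II reviews related work and Section III gives the model. Section IV states the results and proves the upper bounds. Section V proves the lower bounds, and Section VI concludes.

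## II. Related Work

In [3], the authors developed divergence bounds for sequentially interactive LDP protocols, and Section V-A follows their method. In [4], hashing is used to estimate sparse distributions under privacy and communication constraints. These constraints allow a report to depend on every file.

Without privacy, a sorted distribution can be learned with logarithmically fewer samples than the distribution itself [5], [6]. The combination of sample splitting, polynomial approximation and moment-matching priors that we use comes from [7], [8]. The reweighting of priors by $1/x$ comes from [7].

Nonlinear functionals under LDP are studied in [9], [10]. The closest work is [10], which proves a moment-matching lower bound for additive functionals under non-interactive protocols with $\epsilon<1$. It does not limit the probed files, so it does not address the dependence on $d$. In [11], the authors estimate quantiles and trimmed means of bandit arms by sampling one arm at a time. In [12], a transcript law is differentiated along a path of moment-matched ensembles to handle adaptive quantum measurements, and we use a similar interpolation. To our knowledge, no earlier work gives tight bounds for leasing, or for estimating the top-$C$ mass, with $d$ probes per user.

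## III. Network Model and Preliminaries

### A. System Description

There are $F$ files of unit size. Each user's preferred file is drawn independently from an unknown distribution $p$. AP $m$ offers an integer capacity $c_m$ at price $k_m$, where $\sum_mc_m\le C$ for an integer $1\le C\le F/2$.

Let $V(c)$ be the sum of the $c$ largest entries of $p$. At the true $p$, after dropping a constant and rescaling money, the revenue in [1, (28)] of a binary lease vector $y$ is
$$V\Big(\sum_mc_my_m\Big)-\sum_mk_my_m .$$
The *leasing regret* is the shortfall from the best $y$. Thus, as in the second stage of [1], a lease is valued under its best placement. The *placement regret* of $\beta\in[0,1]^F$ with $\sum_f\beta_f\le C$ is $V(C)-\sum_f\beta_fp_f$.

Put $H(\tau)=\sum_f(p_f-\tau)_+=1-\sum_f\min\{p_f,\tau\}$, and let $\tau_c\le1/c$ be the $c$-th largest probability. The function $c\tau+H(\tau)$ has slope at most $c$ and attains its minimum $V(c)$ at $\tau_c$. Hence
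$$V(c)\le c\tau+H(\tau)\ \ (\tau\ge0),\qquad c\tau+H(\tau)\le V(c)+c(\tau-\tau_c)\ \ (\tau\ge\tau_c).\tag{1}$$

### B. Threat Model

Users follow the protocol. The CP sees every report and may choose each question using all earlier reports. Privacy must hold for each question that the CP might ask.

### C. Local Differential Privacy Preliminaries

***Definition** 1:* A *$d$-probe protocol* visits users $u=1,\dots,Q$ once each. Using the past reports and its own randomness, it selects a set $S_u$ of at most $d$ files and a channel $W_u$ with a finite report alphabet, such that:

- $W_u(z|f)\le e^\epsilon W_u(z|g)$ for all reports $z$ and files $f,g$;
- $W_u(\cdot|f)$ is the same for all $f\notin S_u$.

The protocol has *independent probes* if each $S_u$ is a fresh uniformly random $d$-set.

The dBitFlip mechanism has independent probes. For $d=F$, the probe restriction is vacuous.

***Definition** 2:* $Q^*$ is the least $Q$ such that, for every menu of APs, some $d$-probe protocol has leasing regret at most $\alpha$ with probability at least $0.9$ for every $p$.

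Logarithms are natural, and $\lesssim$, $\asymp$, $O(\cdot)$ hide absolute constants. We write
$$\gamma=(e^\epsilon-1)(1-e^{-\epsilon}),\qquad \kappa=\frac{dC}{F}\le C,\qquad L=\log(2+\kappa).$$
Note that $\gamma\asymp\epsilon^2$ for $\epsilon\le1$.

## IV. Data-Driven Cache Leasing with Local Differential Privacy

***Theorem** 1:* Let $F\ge2C$, $1\le d\le F$, $\epsilon>0$ and $0<\alpha\le1/200$.

(a) With constants depending only on $\alpha$,
$$Q^*\asymp_\alpha\frac{C^2}{\gamma}\Big(\frac1\kappa+\frac1{L^3}\Big)+C\Big(\frac1\kappa+\frac1L\Big).$$

(b) There is an absolute constant $K_0$ such that, if $\alpha\ge K_0/L$,
$$Q^*\asymp\frac{C^2}{\gamma\alpha^4L^3}+\frac{C}{\alpha^2L}.$$

The upper bounds are attained by one survey that serves all menus simultaneously. The lower bounds hold for a menu with a single AP.

***Theorem** 2:* Let $F,C,d,\epsilon,\alpha$ be as in Theorem 1, and require success probability $0.9$ for every $p$.

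(a) Every $d$-probe protocol with placement regret at most $\alpha$ has
$$Q\gtrsim\frac Fd\Big(\frac{C^2}\gamma+C\Big).$$

(b) For some menu, every protocol with independent probes and leasing regret at most $\alpha$ has
$$Q\gtrsim\frac Fd\Big(\frac{C^2}{\gamma\log^3(2+C)}+\frac C{\log(2+C)}\Big).$$

### A. Protecting Preferences over Buckets of Files

Let $B_1,\dots,B_J$ be disjoint buckets containing at most $d$ files in total, and let $x_j=p(B_j)$. We apply optimized unary encoding [13]. Given her preference, a user sends $J$ independent bits. Bit $j$ equals one with probability $1/2$ if her file lies in $B_j$, and with probability $\rho=1/(1+e^\epsilon)$ otherwise. The largest likelihood ratio is at most $(1-\rho)/\rho=e^\epsilon$.

Set $\Gamma=1/(1/2-\rho)\ge2$ and $Z_j=\Gamma(\text{bit}_j-\rho)$. Direct calculation gives
$$\mathbb EZ_j=x_j,\qquad v_j:=\operatorname{Var}Z_j\le\frac4\gamma+2x_j,\qquad \operatorname{Cov}(Z_j,Z_{j'})=-x_jx_{j'}\ \ (j\ne j').\tag{2}$$
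Also $\Gamma^2=4+16/\gamma$, so $\Gamma\le2+8/\gamma$, and $\rho\Gamma^2\le8/\gamma$.

The error from pooling files is controlled, for any bucket $B$ and $\tau>0$, by
$$0\le\sum_{f\in B}\min\{p_f,\tau\}-\min\{p(B),\tau\}\le\frac1\tau\sum_{f,g\in B,\ f\ne g}p_fp_g.\tag{3}$$
Indeed, if $Y$ denotes the first sum, the middle expression equals $(Y-\tau)_+$. The last sum is at least $Y^2-\tau Y\ge\tau(Y-\tau)$.

### B. Data-Driven Analysis of the Hit Ratio

*1) A shared panel:* When $\kappa$ is large, many users can be asked about the same random files.

***Proposition** 1:* Let $\kappa$ exceed a sufficiently large constant, $1/L\le\alpha\le1/2$, and $C/\sqrt\kappa\le c\le C$. A non-interactive $d$-probe protocol with
$$O\Big(\frac{c^2}{\gamma\alpha^4L^3}+\frac c{\alpha^2L}\Big)$$
users estimates $V(c')$ within $O(\alpha)$ for all integers $c'\in[c/2,c]$, except with probability $O(\kappa^{-1/4})$.

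*Proof:* Put
$$\kappa_c=\frac{dc}F\ge\sqrt\kappa,\qquad\Delta=\frac\alpha c,\qquad\mu=\frac{12\alpha^2L^2}c,\qquad q=\lceil L/20\rceil .$$
Since $c\ge\sqrt\kappa$, we have $\mu\le1$. For integers $1\le i\le2/\alpha+1$, define
$$g_i(x)=\frac1\Delta\int_{i\Delta}^{(i+1)\Delta}\min\{x,\tau\}\,d\tau,\qquad G_i=\sum_fg_i(p_f).$$
One of these intervals lies in $[\tau_{c'},\tau_{c'}+2\Delta]$. By (1), $\min_i\{c'(i+\frac12)\Delta+1-G_i\}$ is therefore within $2\alpha$ of $V(c')$. It suffices to estimate the $O(L)$ numbers $G_i$. Each $g_i$ is constant on $[\mu/4,\infty)$, because $(i+1)\Delta\le3/c\le\mu/4$.

*Sampling the panel.* Let $b=\lceil\alpha^2F/c\rceil\le d$ and $J=\lfloor d/b\rfloor\le\kappa_c/\alpha^2$. Take as buckets the first $J$ blocks of length $b$ in a uniformly random permutation of the files. Set $w=F/(Jb)\le2c/\kappa_c$. By (3),
$$\Big|\mathbb E\,w\sum_jg_i(x_j)-G_i\Big|\le\frac{b-1}{(F-1)\Delta}\le2\alpha .$$

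Nondecreasing functions of disjoint blocks of a randomly permuted vector have nonpositive covariance [14]. Thus every nondecreasing $g$ with $0\le g(x)\le\min\{x,\mu\}$ satisfies
$$\operatorname{Var}\Big(w\sum_jg(x_j)\Big)\le w\mu\lesssim\frac{\alpha^2L^2}{\kappa_c}.$$
By Chebyshev's inequality, except with probability $O(L^3/\sqrt\kappa)$,
$$\Big|w\sum_jg_i(x_j)-G_i\Big|\le3\alpha\ \text{ for all }i,\qquad w\sum_j\min\{x_j,\mu\}\le2.\tag{4}$$

*Classifying buckets.* Survey two groups of $n=\lceil KL(1/(\gamma\mu^2)+1/\mu)\rceil$ users on this panel, where $K$ is a large constant. By (2) and Bernstein's tail inequality, the first group's mean of $Z_j$ is within $\max\{\mu,x_j\}/4$ of $x_j$ for all $j$, except with probability $2Je^{-3L}$.

Call $j$ *small* if this mean is at most $\mu/2$. On the event just described, small buckets have $x_j\le\mu$. All other buckets have $x_j\ge\mu/4$, so $g_i(x_j)$ is known exactly for them. We now condition on the panel and the first group.

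*Approximation.* We have $0\le g_i(x)\le x$, $0\le g_i'\le1$, and $|g_i''|\le1/\Delta$ almost everywhere. The even function $t\mapsto g_i(t^2)/t^2$ equals one for $t^2\le\Delta$. Elsewhere its second derivative is bounded by $4/\Delta+10/t^2\le14/\Delta$.

Jackson's theorem [15] approximates a function on $[-a,a]$ with $M$-Lipschitz derivative within $O(Ma^2/q^2)$ by a polynomial of degree $2q-1$. Apply it with $a=\sqrt\mu$, take the even part, and multiply by $x=t^2$. This gives a polynomial $h_i$ of degree at most $q$ with
$$|h_i(x)-g_i(x)|\lesssim\frac{\mu}{\Delta q^2}\,x\lesssim\alpha x\qquad(0\le x\le\mu).$$
By (4), replacing $g_i$ by $h_i$ on the small buckets costs $O(\alpha)$ in total.

*Estimation.* For a small bucket, estimate $h_i(x_j)$ by replacing each power $x_j^l$ with the average product of $Z_j$ over $l$-subsets of the second group. Call this unbiased estimate $\hat h_{ij}$, and put $a_{jl}=h_i^{(l)}(x_j)/l!$. Expand in the centered variables $Z_j-x_j$. Products over different subsets of users are orthogonal, so
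$$\operatorname{Var}\sum_{j\text{ small}}\hat h_{ij}=\sum_{l=1}^q\binom nl^{-1}\sum_{j,j'\text{ small}}a_{jl}a_{j'l}\operatorname{Cov}(Z_j,Z_{j'})^l .$$

By Bernstein's growth inequality [15], a polynomial of degree $q$ bounded by one on $[0,\mu]$ is bounded by $6^q$ at complex points within distance $\mu$ of that interval. Cauchy's estimate then gives $|a_{jl}|\lesssim6^q\mu^{1-l}$. By (2), the covariance matrix of the small buckets has absolute row sums at most $4/\gamma+3\mu$. Consequently,
$$\operatorname{Var}\Big(w\sum_{j\text{ small}}\hat h_{ij}\Big)\lesssim w^2J\mu^236^q\sum_{l=1}^q\Big(\frac{q(4/\gamma+3\mu)}{n\mu^2}\Big)^l\lesssim\frac{\alpha^2L^436^q}{\kappa_c}\lesssim\alpha^2L^4\kappa^{-0.32}.$$
Chebyshev's inequality and a union bound over $i$ finish the proof. ∎

*2) Stopped random walks:* When $\kappa$ is small, a panel usually misses all the popular files. The CP must scan the catalog and leave unpopular buckets quickly. We use the following consequence of a classical identity.

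***Lemma** 1:* Let $\xi_1,\xi_2,\dots$ be i.i.d. and integrable, $\Sigma_t=\xi_1+\dots+\xi_t$, and $M_t=\min_{1\le i\le t}\Sigma_i$. Then $\mathbb E(M_t)_+=\mathbb E(\Sigma_t/t)_+$.

*Proof:* Kac's identity [16] states that $\mathbb E(-M_t)_+=\sum_{i\le t}\mathbb E(-\Sigma_i)_+/i$. Splitting off the first step gives $\mathbb EM_t=\mathbb E\xi_1-\mathbb E(-M_{t-1})_+$, with $M_0=0$. Adding the two identities gives $\mathbb E(M_t)_+=\mathbb E\xi_1+\mathbb E(-\Sigma_t)_+/t$, which is the claim. ∎

***Proposition** 2:* Let $\alpha\le1/2$ and $1\le c\le C$. A $d$-probe protocol with
$$O\big(\alpha^{-9}(c/\gamma+1)(F/d+c)\big)$$
users estimates $V(c')$ within $O(\alpha)$ for all integers $1\le c'\le c$, with probability at least $0.95$.

*Proof:* Put $s=\alpha/c$. By (1), it suffices to estimate $H(\tau)$ uniformly over $\tau\ge s$.

Cut a uniformly random permutation of the files into $J=\lceil F/b\rceil$ buckets of size at most $b=\min\{d,\lceil\alpha sF\rceil\}$. Two given files share a bucket with probability at most $2\alpha s$. Hence (3) gives
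$$\mathbb E\sup_{\tau\ge s}\Big|\sum_j(x_j-\tau)_+-H(\tau)\Big|\le2\alpha .$$
Fix the buckets, and set
$$N=\Big(1+\frac1{\gamma s}\Big)\Big(J+\frac1s\Big),\qquad T=\lceil N/\alpha^2\rceil,\qquad n=\lceil\Gamma/\alpha^4\rceil .$$

A *walk* on bucket $j$ asks fresh users about that bucket alone and obtains copies $Z^{(1)},Z^{(2)},\dots$ of $Z_j$. It returns the function
$$Y(\tau)=\Big(\min_{1\le t\le T}\big(Z^{(1)}+\dots+Z^{(t)}-t\tau\big)\Big)_+,\qquad\tau\ge s.$$
The walk stops early if $Z^{(1)}+\dots+Z^{(t)}\le ts$, because $Y$ then vanishes identically. Run $n$ walks per bucket, and let $\hat H$ be the sum of all returned functions divided by $n$.

*Accuracy.* Call a bucket *light* if $x_j\le s/2$, and *heavy* otherwise. There are at most $2/s$ heavy buckets, so (2) and Cauchy–Schwarz give
$$\sum_{j\text{ heavy}}\sqrt{v_j}\le4\sqrt N.\tag{5}$$
A variable $\xi$ with mean $m$ and variance $\sigma^2$ satisfies $0\le\mathbb E\xi_+-m_+\le\min\{\sigma,\sigma^2/(4|m|)\}$. By Lemma 1, for all $\tau\ge s$,
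$$0\le\mathbb E\hat H(\tau)-\sum_j(x_j-\tau)_+\le\sum_{j\text{ light}}\frac{v_j}{2sT}+\sum_{j\text{ heavy}}\sqrt{\frac{v_j}T}\le6\alpha .$$
Since $0\le Y\le\Gamma$, we have $\operatorname{Var}\hat H(\tau)\le\Gamma\,\mathbb E\hat H(\tau)/n\le4\alpha^4$. Both $\hat H$ and its mean are continuous, nonincreasing and eventually zero. Bracketing by $O(1/\alpha)$ thresholds, between which the mean falls by at most $\alpha$, gives $\mathbb E\sup_{\tau\ge s}|\hat H-\mathbb E\hat H|\lesssim\alpha$.

*Cost of light buckets.* Consider the walk with increments $Z^{(t)}-s$. An increment equals $a=(1-\rho)\Gamma-s\ge\Gamma/2$ with probability $\rho_j=\rho+x_j/\Gamma$, and equals $a-\Gamma<0$ otherwise.

A walk continues past its first step only if that step is upward. For a light bucket, it then has drift at most $-s/2$ and a net descent of at most $\Gamma$ when it stops. By Wald's identity, its expected length is at most $1+2\rho_j\Gamma/s\le2+2\rho\Gamma/s$. All light buckets together therefore cost $O(\alpha^{-4}N)$ users in expectation.

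*Cost of heavy buckets.* For $h>0$, let $\psi(h)$ be the expected time, truncated at $T$, for this walk started at zero to reach $(-\infty,-h]$. Conditioning on the first step gives
$$\sum_{t\le T}\Pr(M_t>0)=\rho_j\psi(a),\qquad\sum_{t\le T}\mathbb E(M_t)_+=\rho_j\int_0^a\psi(h)\,dh .$$
The strong Markov property gives $\psi(a)\le\psi(h)+\psi(a-h)$, so $a\psi(a)\le2\int_0^a\psi$. By Lemma 1, the expected length of a walk is at most
$$1+\frac2a\sum_{t\le T}\Big(x_j+\sqrt{v_j/t}\Big)\le1+\frac4\Gamma\big(Tx_j+2\sqrt{Tv_j}\big).$$
By (5) and $\Gamma/s\lesssim N$, the heavy buckets cost $O(\alpha^{-4}T)=O(\alpha^{-6}N)$ users in expectation.

Finally, $N\lesssim\alpha^{-3}(c/\gamma+1)(F/d+c)$. Abort the survey at a large constant multiple of the expected-cost bound, and apply Markov's inequality to the cost and to the error. ∎

### C. Solution to the Leasing Problem

**Algorithm 1** (target regret $\alpha$; $K_1$ is a large constant)

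1. Use accuracy parameter $\alpha/K_1$ in Propositions 1 and 2, with fresh users in every call.
2. If $\alpha\ge K_0/L$, apply Proposition 1 to each $c=C2^{-j}\ge C/\sqrt\kappa$, $j\ge0$. Apply Proposition 2 with $c=C/\sqrt\kappa$.
3. Otherwise, apply Proposition 2 with $c=C$.
4. With the resulting estimates $\hat V$ and $\hat V(0)=0$, output a maximizer of $\hat V(\sum_mc_my_m)-\sum_mk_my_m$.

*Proof of the upper bounds in Theorem 1:* The regret is at most $2\max_{c\le C}|\hat V(c)-V(c)|$. For large $K_1$, this is at most $\alpha$ when all calls succeed.

Take $K_0\ge K_1$ sufficiently large. In step 2 we then have $L\ge200K_0$, so Proposition 1 applies, and the failure probability is $0.05+O(L\kappa^{-1/4})\le0.1$. The panel costs form geometric series whose sum is the bound in (b). The walks add only
$$O\big(L^9(C/\gamma+1)C/\sqrt\kappa\big)\lesssim(C^2/\gamma+C)/L^3 .$$
This also gives (a) when $\alpha\ge K_0/L$. In step 3 we have $L<K_0/\alpha$, and the cost is $O_\alpha((C^2/\gamma+C)(1+1/\kappa))$, which gives (a) in the remaining case. ∎

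## V. Performance Limits

The divergence bounds below hold for each fixed value of the protocol's own randomness, so we condition on it. We discard impossible reports.

For an $\epsilon$-LDP channel $W$, write $W_f=W(\cdot|f)$ and $\underline W(z)=\min_fW_f(z)$. Let $W_\perp$ be the common row outside the probe set, or any row if all files are probed. The privacy condition gives
$$|W_f-W_g|\le(e^\epsilon-1)\underline W,\qquad\|W_f-W_g\|_1\le2(1-e^{-\epsilon}).\tag{6}$$

### A. The Cost of Finding Popular Files

***Proposition** 3:* Under the assumptions of Theorem 1, $Q^*\gtrsim(C^2/\gamma+C)/\kappa$. Moreover, Theorem 2(a) holds.

*Proof:* Let $\mathbf u$ be the uniform distribution. Draw $t_1,\dots,t_C$ independently from $\mathbf u$, and set
$$p=\frac{\mathbf u}2+\frac1{2C}\sum_{j=1}^C\delta_{t_j}.$$
Obtain $p'$ by replacing $n$ specified point masses $\delta_{t_j}$ with $\mathbf u$. Condition on the other $t_j$.

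Since $p'\le2p$, the inequality $\log x\le x-1$ bounds $\mathrm{KL}(Wp'\|Wp)$ both by $\sum_z(Wp-Wp')^2/\underline W$ and by $\|Wp-Wp'\|_1$. The vector $2C(Wp-Wp')$ is a sum of $n$ independent centered copies of $W_t-W_\perp$, with $t$ uniform. Before centering, each copy is nonzero with probability at most $d/F$. Hence (6) gives
$$\mathbb E\,\mathrm{KL}(Wp'\|Wp)\le\frac{2nd}F\min\Big\{\frac\gamma{C^2},\frac1C\Big\}.$$
Under $p'$, the chosen channels are independent of the replaced $t_j$. By the chain rule and Pinsker's inequality, the expected total variation distance between the two transcript laws is at most
$$\eta_n=\sqrt{\frac{2nQd}{F(C^2/\gamma+C)}} .$$

For leasing, take $n=C$, so that $p'=\mathbf u$. Offer capacity $C$ at price $C/F+1/8$. We have $V(C)=C/F$ under $\mathbf u$, and $V(C)\ge1/2+C/(2F)\ge C/F+1/4$ under $p$. A wrong decision loses at least $1/8$, so $\eta_C\ge0.8$.

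For placement, take $n=1$. Then $\mathbb E\beta_{t_j}\le C/F+\eta_1$ for every $j$, so the expected hit ratio is at most $C/F+\eta_1/2$. The expected regret is thus at least $1/4-\eta_1/2$. It is also at most $\alpha+0.1$, so $\eta_1\ge0.1$. ∎

### B. Moment Matching against Adaptive Probes

An adaptive protocol may spend all $Q$ users on any one file. Charging this worst case to every file would produce $\log C$ in place of $L$. The next lemma gives a bound that is linear in the expected effort.

***Lemma** 2:* For $u\le Q$, let $R_u$ be a positive probability vector on a finite set, and let $D_u$ be a vector with zero sum. Both may depend on $z_1,\dots,z_{u-1}$. Write
$$P_\theta(z)=\prod_u(R_u+\theta D_u)(z_u)=\sum_j\theta^jE_j(z).$$
For $r>0$, put
$$a_u=\sum_{z_u}\min\Big\{\frac{r^2D_u^2}{R_u},\ r|D_u|\Big\},\qquad\Lambda=\sum_ua_u .$$
If $\Lambda\le A$ on every transcript, then
$$\sum_{j\ge2}r^j\|E_j\|_1\le8e^{4A}\,\mathbb E_{P_0}\Lambda .$$

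*Proof:* Put $X_u=rD_u/R_u$, and call a report *ordinary* if $|X_u|\le1/2$. Define weights $\omega_u^\pm=R_ue^{\pm X_u+X_u^2}$ on ordinary reports and $\omega_u^\pm=R_u+r|D_u|$ on the others. We have $e^{X+X^2}\le1+X+3X^2$ for $|X|\le1/2$. Since $D_u$ has zero sum,
$$\sum_{z_u}\omega_u^\pm\le1+3\sum_{\text{ordinary}}\frac{r^2D_u^2}{R_u}+2\sum_{\text{other}}r|D_u|\le1+4a_u .$$
Let $\Omega=\frac12(\prod_u\omega_u^++\prod_u\omega_u^-)$. Each $a_u$ depends only on earlier reports, so summing over $z_Q,\dots,z_1$ in turn gives
$$\sum_z\Omega e^{-4\Lambda}\le1.\tag{7}$$

Now fix a transcript. Put $s=|\sum_{u\text{ ordinary}}X_u|$ and
$$B(\zeta)=\prod_{u\text{ other}}(R_u+\zeta r|D_u|)\prod_{u\text{ ordinary}}R_u\exp\Big(\sum_{l\ge2}\frac{\zeta^l|X_u|^l}l\Big).$$
Expanding $\log(1+\zeta X_u)$ for the ordinary reports shows that the coefficients of $P_{r\zeta}$, as a series in $\zeta$, are bounded in absolute value by those of $B(\zeta)e^{\zeta s}$.

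The series $B$ has nonnegative coefficients, $B(0)=P_0$, and $B(1)\cosh s\le\Omega$. Removing the constant and linear terms yields
$$\sum_{j\ge2}r^j|E_j|\le B(1)e^s-P_0(1+s)\le2\big(B(1)\cosh s-P_0\big)\le2(\Omega-P_0).$$
The middle step uses $B(1)e^{-s}\ge P_0(1-s)$. In particular $\Omega\ge P_0$, so (7) gives
$$\sum_z(\Omega-P_0)\le e^{4A}\sum_z(\Omega-P_0)e^{-4\Lambda}\le e^{4A}\,\mathbb E_{P_0}(1-e^{-4\Lambda})\le4e^{4A}\,\mathbb E_{P_0}\Lambda .$$
Combining the last two displays proves the lemma. ∎

We next construct the priors. Let $F'=\lfloor F/2\rfloor\ge C$.

***Lemma** 3:* Let $1\le\ell<q$ be integers and $\mu=5q^2/(\ell^2C)$. There are probability measures $\nu_0,\nu_1$ on $[0,\mu]$ and a threshold $\tau\in[1/C,3/C]$ such that:

1. each measure has mean $1/(2F')$ and mass at most $C/(2F')$ away from zero;
2. their moments agree through order $q+1$;
3. $F'\int(x-\tau)_+\,d(\nu_1-\nu_0)\ge1/(32\ell)$.

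*Proof:* For $l\in\mathbb Z_{4q}$, put $\varphi_l=\pi l/(2q)$ and
$$x_l=\frac1C\Big(1+\frac{\sin^2(\varphi_l/2)}{\sin^2(\varphi_\ell/2)}\Big),\qquad w_l=\frac{\Phi(\varphi_l-\varphi_\ell)}{2q},\qquad\Phi(\varphi)=\frac{\sin^2(q\varphi/2)}{q\sin^2(\varphi/2)} .$$
Since $\sin(\varphi_\ell/2)\ge\ell/(2q)$, we have $1/C\le x_l\le\mu$. The Fejér kernel $\Phi$ is a nonnegative trigonometric polynomial of degree $q-1$ with mean one and $\Phi(0)=q$.

The even and the odd indices each give $2q$ equally spaced angles. Averaging over either class integrates trigonometric polynomials of degree below $2q$ exactly. Thus $\sum_lw_lx_l^j$ is the same for both classes when $0\le j\le q$, and equals one when $j=0$. For each class, place mass $w_l/(2F'x_l)$ at $x_l$ and the remaining mass at zero. Properties 1 and 2 follow.

We have $x_\ell=2/C$ and $w_\ell=1/2$. The nodes satisfy $x_l=x_{-l}$ and increase for $0\le l\le2q$. With $\phi=\pi/(4q)$ and $l\in\{\ell-1,\ell\}$,
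$$x_{l+1}-x_l=\frac{\sin\phi\,\sin((2l+1)\phi)}{C\sin^2(\ell\phi)}\ge\frac{\sin\phi}{C\sin(\ell\phi)}\ge\frac1{\ell C}=:h .$$
The tent function $(h-|x-x_\ell|)_+$ therefore has integral zero under one measure and at least $1/(8\ell F')$ under the other. This tent is the combination, with coefficients $1,-2,1$, of the functions $(x-\tau)_+$ at $\tau=x_\ell-h,\ x_\ell,\ x_\ell+h$. One of these thresholds gives property 3, after labeling the measures suitably. ∎

***Proposition** 4:* Let $C\ge C_0$, a sufficiently large constant. Let $q=\lceil20L\rceil$, let $1\le\ell<q$ be an integer, and let $\alpha\le1/(200\ell)$. Then
$$Q^*\gtrsim\frac{\ell^4C^2}{\gamma q^3}+\frac{\ell^2C}q .$$
For protocols with independent probes, the same statement holds with $q=\lceil20\log(2+C)\rceil$ and the right side multiplied by $F/d$.

*Proof:* In both cases $q=O(\log C)$ and $\mu=O(\log^2C/C)$. All $o(\cdot)$ terms below refer to $C\to\infty$, uniformly in the other parameters.

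For $t\in[0,1]$, draw $\theta_1,\dots,\theta_{F'}$ independently from $\nu_t=(1-t)\nu_0+t\nu_1$. If their sum is at most one, give file $i\le F'$ probability $\theta_i$, and spread the remaining mass uniformly over the set $\mathcal R$ of other files. Otherwise let $p$ be uniform. Let $\mathbb T_t$ be the resulting transcript law. By the Chernoff bound,
$$\Pr\Big(\sum_i\theta_i>3/4\Big)\le e^{-1/(24\mu)}=o(1/C).\tag{8}$$

*A good lease distinguishes the priors.* Take $\tau$ from Lemma 3, and put $\bar H_t=F'\int(x-\tau)_+\,d\nu_t$. Let $n=\#\{i:\theta_i>\tau\}$ and $c=\lceil\mathbb E_{\nu_1}n\rceil\in[1,C]$. Offer capacity $c$ at price $c\tau+(\bar H_0+\bar H_1)/2$.

Outside the event in (8), files in $\mathcal R$ have probability at most $1/C\le\tau$. Hence $H(\tau)=\sum_i(\theta_i-\tau)_+$ and $V(n)=n\tau+H(\tau)$. All probabilities, and $\tau$, are at most $\mu$. Therefore
$$c\tau+H(\tau)-\mu|n-c|\le V(c)\le c\tau+H(\tau).$$
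The sum $\sum_i(\theta_i-\tau)_+$ has variance at most $\mu/2$, and $\operatorname{Var}n\le C/2$. Both $\sqrt\mu$ and $\mu\sqrt C$ are $o(1/\ell)$.

Thus, with probability $1-o(1)$, leasing gains more than $1/(100\ell)$ under $\nu_1$ and loses more than $1/(100\ell)$ under $\nu_0$. A successful protocol must have
$$\|\mathbb T_1-\mathbb T_0\|_1\ge3/2.\tag{9}$$

*The contribution of one file.* Let $P^i_\theta$ be the transcript law when $\theta_i=\theta$ and the other coordinates $\theta_{-i}$ are fixed. The product rule gives
$$\frac{d\mathbb T_t}{dt}=\sum_{i\le F'}\mathbb E_{\theta_{-i}}\int P^i_\theta\,d(\nu_1-\nu_0)(\theta).\tag{10}$$
Since $\|\nu_1-\nu_0\|_1\le C/F'$, (8) shows that vectors $\theta_{-i}$ with sum above $3/4$ contribute $o(1)$ in total.

For every other $\theta_{-i}$, the distribution $p$ is affine in $\theta\in[0,\mu]$. So $P_\theta^i$ has the form in Lemma 2, with
$$D_u=W_u(\cdot|i)-\frac1{|\mathcal R|}\sum_{f\in\mathcal R}W_u(\cdot|f).$$
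Put $\chi_{u,i}=1$ if $i\in S_u$, and $\chi_{u,i}=|S_u\cap\mathcal R|/|\mathcal R|$ otherwise. Since $|\mathcal R|\ge F'$, we have $\sum_{i\le F'}\chi_{u,i}\le d$. By (6),
$$|D_u|\le(e^\epsilon-1)R_u,\qquad\|D_u\|_1\le2(1-e^{-\epsilon})\chi_{u,i}.$$

Take $r=e\mu$ and $\lambda=\min\{\gamma r^2,r\}$. Then $a_u\le2\lambda\chi_{u,i}$, so we may use $A=2\lambda Q$. The $j$-th moments of $\nu_0$ and $\nu_1$ agree for $j\le q+1$, and otherwise differ by at most $\mu^{j-1}/(2F')$. Lemma 2 gives
$$\Big\|\int P_\theta^i\,d(\nu_1-\nu_0)\Big\|_1\le\frac{e^{-q}}{2F'\mu}\sum_{j\ge2}r^j\|E_j\|_1\le\frac{8\lambda e^{4A-q}}{F'\mu}\,\mathbb E_{P_0^i}\sum_u\chi_{u,i}.\tag{11}$$

*Summing over files.* We have $\nu_t(\{0\})\ge1/2$. Conditioning on $\theta_i=0$ therefore at most doubles the expectation of a nonnegative variable. This places all files under the same law:
$$\sum_i\mathbb E_{\theta_{-i}}\mathbb E_{P_0^i}\sum_u\chi_{u,i}\le2\,\mathbb E_{\mathbb T_t}\sum_{u,i}\chi_{u,i}\le2Qd .$$
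Insert this bound and (11) into (10), and integrate over $t$. Using $F'\ge F/3$ and $\mu\ge5/C$, we obtain
$$\|\mathbb T_1-\mathbb T_0\|_1\le5\kappa Ae^{4A-q}+o(1).\tag{12}$$
If $A\le q/8$, the first term is at most $\kappa qe^{-q/2}<0.1$, which contradicts (9). Hence
$$Q>\frac q{16\lambda}\gtrsim q\Big(\frac1{\gamma\mu^2}+\frac1\mu\Big),$$
which is the first claim.

*Independent probes.* Here we treat $S_u$ as part of report $u$ instead of conditioning on it. The quantity $a_u$ is then averaged over $S_u$, so $a_u\le4\lambda d/F$ after every history. Apply Lemma 2 with $A=4\lambda Qd/F$, and bound $\mathbb E\Lambda$ by $A$ for each of the $F'$ files. This yields (12) with $C$ in place of $\kappa$. With $q=\lceil20\log(2+C)\rceil$, (9) again forces $A>q/8$. ∎

### C. Completing the Lower Bounds

For Theorem 1(a), combine Proposition 3 with Proposition 4 at $\ell=1$. If $C<C_0$, then $\kappa<C_0$ and Proposition 3 alone suffices.

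For Theorem 1(b), a large $K_0$ ensures $C\ge\kappa\ge C_0$. Apply Proposition 4 with $\ell=\lfloor1/(200\alpha)\rfloor<q$.

Theorem 2(a) is part of Proposition 3. Theorem 2(b) follows from Proposition 4 at $\ell=1$ when $C\ge C_0$, and from Proposition 3 otherwise. ∎

## VI. Conclusion

For unit-size files and fixed small regret, we determined the number of users that the leasing stage of [1] requires with $d$ probes per user. The number falls in proportion to $1/d$ until $d$ reaches $F/C$, and only logarithmically afterwards. For constant $d$, $C\asymp F$ and $\epsilon\le1$, it is $\Theta(F^2/\epsilon^2)$, whereas dBitFlip needs $\Omega(F^3/(\epsilon^2\log^3F))$ users with any decoder.

These are order bounds with unoptimized constants, and Theorem 1(b) applies only for very large $\kappa$. We have not determined the sharp dependence on $\alpha$ below $K_0/L$. Unequal file sizes and protocols that revisit users are also not covered.
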